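\documentclass[11pt, oneside]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Lip}{L_{\mathrm{Lip}}}
\newcommand{\ua}{\underline{\alpha}}

\title{Instance-Optimal Conformal Inference Under Delayed Feedback: Exact Coverage Error and a Delay-to-Memory Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
El Halabi and Brandt showed that, in a hidden Markov model, Adaptive Conformal Inference (ACI) with feedback delay $\tau$ and a tuned step size has mean squared marginal coverage error $O(\sqrt{\Delta_\tau})$, where $\Delta_\tau$ is the drift of the optimal level over $\tau$ steps. We replace this upper bound by the exact optimum for the model at hand. We construct one procedure, which is told nothing about the model, whose error converges to the smallest value attainable by any calibrated procedure that knows the model. This holds for finite chains with a nonsingular transition matrix, for chains with holding probability uniformly above one half, and for Lipschitz models driven by a reversible chain with an injective transition operator. For finite chains, nonsingularity is also necessary. The procedure keeps long-run coverage on every data sequence and satisfies a finite-sample oracle inequality. We also show that the rate $\sqrt{\Delta_\tau}$ cannot be improved in the worst case. Finally, for Markov switching with memory length $L$, the optimal error is a function of $r=\tau/L$ up to $O(\log L/L)$. This function has order $r$ for small $r$, whereas delayed ACI with its best step size has error of order $\sqrt r$.
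\end{abstract}

\section{Introduction}

Conformal prediction turns the output of a forecasting model into a set that contains the outcome with prescribed probability $1-\alpha$. When the data are not exchangeable, Adaptive Conformal Inference (ACI) of \citet{gibbs2021} still delivers the right frequency of errors, by moving the nominal level after each success or failure. A correct frequency can hide long stretches of undercoverage and overcoverage. It is therefore natural to ask also how far the miscoverage probability $M(\alpha_t\mid A_t)$, at the current level $\alpha_t$ and in the current hidden environment $A_t$, lies from $\alpha$.

\citet{elhalabi2026} study this question for forecasts issued $\tau$ steps ahead. Their main result is that the delayed recursion with step size $\gamma$, which they call $\tau$-DACI, satisfies in stationarity
\begin{equation}\label{eq:source}
\E\big[(M(\alpha_t\mid A_t)-\alpha)^2\big]\le \frac{\Lip(1+\gamma)}{\gamma}\,\Delta_\tau+\frac{\Lip}{2}\gamma,
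\qquad \Delta_\tau:=\E\big|\alpha^*_{A_{t+\tau}}-\alpha^*_{A_t}\big|.
\end{equation}
Here $\alpha^*_a$ is the level with exact coverage in state $a$, and $\Lip$ is a Lipschitz constant for $M(\cdot\mid a)$. The best step size gives order $\sqrt{\Delta_\tau}$. Some error is unavoidable, since the environment can change after a set has been issued. But \eqref{eq:source} charges for all drift, including drift that could have been predicted, and also for the noise of the recursion. This paper identifies the unavoidable part and shows when a procedure can learn to pay nothing more.

\paragraph{Related work:}
The case $\tau=1$ of \eqref{eq:source} is Theorem~4.2 of \citet{gibbs2021}. \citet{zaffran2022} and \citet{gibbs2024} choose the step size by aggregating ACI recursions under the quantile loss. Long-run coverage under delay has been studied for multi-step forecasts \citep{szabadvary2024,wang2024}, under capacity constraints \citep{wangsimeone2026}, and together with loss minimization \citep{wangzhou2026}.

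\citet{liang2026a} obtain minimax rates, up to logarithms, for the training-conditional coverage error of independent data with drift. \citet{gui2026} and \citet{liang2026b} determine the tradeoff between long-run coverage on arbitrary sequences and training-conditional coverage on i.i.d.\ data. These results describe how fast an error tends to zero over a class of distributions. In a stationary hidden Markov model the drift never stops and the best error is typically positive. We determine its value model by model.

Attaining the optimal average loss for an unknown ergodic process is the subject of universal prediction \citep{algoet1994,gyorfi1999}, and \citet{uziel2017} add a long-run constraint through a Lagrangian. We follow that outline. Those methods require an observable loss, whereas ours depends on a state that is never revealed. To estimate it we multiply the present coverage error by later ones, adapting the ``borrowing from the future'' device of \citet{zhu2019} and \citet{zhu2020}, and we choose signed weights so that the bias vanishes in the limit. The resulting condition on the chain parallels the full-rank condition for identifying finite hidden Markov models \citep{gassiat2016,alexandrovich2016}, although we do not estimate the model.

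\paragraph{Contributions:}
There are three.
\begin{enumerate}
\item \textbf{The exact optimal coverage error:}
We define a number $\cR^*$ that bounds from below the limiting error of every calibrated procedure. We then construct a single procedure that attains $\cR^*$ over three broad classes of chains (Theorem~\ref{thm:main}) and has long-run coverage on every sequence. To our knowledge, this is the first instance-optimal guarantee for the criterion in \eqref{eq:source}, even when $\tau=1$.

\item \textbf{Limits on further improvement:}
Under the hypotheses of \eqref{eq:source}, its right-hand side can be halved, but no procedure improves the worst-case rate $\sqrt{\Delta_\tau}$ (Proposition~\ref{prop:worst}). For every singular transition matrix, no procedure attains $\cR^*$ for all emission laws (Proposition~\ref{prop:singular}).

\item \textbf{A delay-to-memory law:}
\citet{elhalabi2026} introduce the ratio $r=\tau/L$ of delay to memory length and examine it by simulation. For Markov switching we prove that $r$ determines $\cR^*$ up to $O(\log L/L)$. The ratio of $\cR^*$ to the actual error of the best-tuned $\tau$-DACI tends to zero with $r$ (Theorem~\ref{thm:memory}).
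\end{enumerate}

\section{Forecasting Setup}\label{sec:setup}

Fix $\alpha\in(0,1)$ and an integer $\tau\ge1$, and put $\ua=\min\{\alpha,1-\alpha\}$. A forecast $\hat Y_t$ is issued at time $t-\tau$, and the residual $S_t=Y_t-\hat Y_t$ is seen at time $t$. As in the hidden Markov analysis of \citet{gibbs2021}, on which \eqref{eq:source} is built, we hold the quantile function $\hat Q$ fixed. We take it continuous and strictly increasing on $(0,1)$. For $0<u<1$, the set at level $u$ is
\[
\hat{\mathcal C}_t(u)=\big[\hat Y_t+\hat Q(u/2),\ \hat Y_t+\hat Q(1-u/2)\big].
\]
It is $\mathbb R$ for $u\le0$ and empty for $u\ge1$. Once $S_t$ is known, so is the centered error
\[
z_t(u)=\one\{Y_t\notin\hat{\mathcal C}_t(u)\}-\alpha
\]
at every level $u$. A \emph{procedure} chooses $\alpha_t$ as a measurable function of $S_1,\dots,S_{t-\tau}$ and an independent random seed. We write $\err_t=\one\{Y_t\notin\hat{\mathcal C}_t(\alpha_t)\}$. For example, $\tau$-DACI starts from $\alpha_1=\dots=\alpha_\tau=\alpha$ and sets $\alpha_{t+\tau}=\alpha_t+\gamma(\alpha-\err_t)$.

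\section{\texorpdfstring{$\tau$}{tau}-Delayed Extrapolated Adaptive Conformal Inference}

In $\tau$-DACI, one recursion both tracks the environment and enforces long-run coverage. We separate these tasks. The recursion now moves a \emph{target} $\kappa_t$:
\begin{equation}\label{eq:target}
\kappa_1=\dots=\kappa_\tau=\alpha,\qquad \kappa_{t+\tau}=\kappa_t+\gamma_t(\alpha-\err_t).
\end{equation}
The level is chosen among the proposals $u^1_t,\dots,u^N_t$ of $N\ge2$ deterministic procedures, called \emph{experts}, with the aim of making $(M(\alpha_t\mid A_t)-\kappa_t)^2$ small.

Two independent residuals from the same state would give an unbiased estimate of this square. Only one exists, so we imitate the second by extrapolating later errors back to lag zero. For a real polynomial $q(\zeta)=\sum_{k=1}^n w_k\zeta^k$ without constant term, let $\|q\|=\sum_k|w_k|$ and
\begin{equation}\label{eq:loss}
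\ell_t(i)=\one\{0<\kappa_t<1\}\;z_t(u^i_t)\Big(\sum_{k=1}^n w_k\,z_{t+k}(u^i_t)-2(\kappa_t-\alpha)\Big).
\end{equation}
This loss is known at time $t+n$, in time for the choice of $\alpha_{t+\tau+n}$. We therefore interleave $\tau+n$ copies of exponential weights, following \citet{weinberger2002}.

Time is divided into consecutive blocks, each with its own step size, polynomial and experts. The weights restart in every block, while the target carries over. Algorithm~\ref{alg} describes one block. We call the procedure $\tau$-delayed extrapolated ACI ($\tau$-EACI).

\begin{algorithm}
\caption{$\tau$-EACI on a block $J$ of consecutive times}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Inputs:} step size $\gamma\in(0,1]$, polynomial $q$ of degree $n$, experts $u^1,\dots,u^N$
\State $d\gets\tau+n$ and $\eta\gets\sqrt{2d\log N/|J|}\,/\,(\|q\|+2)$
\For{$t\in J$, acting at time $t-\tau$}
\State $p_t(i)\propto\exp\big(-\eta\sum_{s\in J,\ s<t,\ s\equiv t\ (\mathrm{mod}\ d)}\ell_s(i)\big)$
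\State Draw $I_t\sim p_t$ with fresh randomness
\State Set $\alpha_t\gets u_t^{I_t}$ if $0<\kappa_t<1$, and $\alpha_t\gets\kappa_t$ otherwise
\State Issue $\hat{\mathcal C}_t(\alpha_t)$; when $S_t$ arrives, apply \eqref{eq:target} with $\gamma_t=\gamma$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Boundedness and Long-term Coverage}

Throughout, the step sizes $\gamma_t$ are nonincreasing. The arguments of \citet{elhalabi2026} and \citet{angelopoulos2024} then apply to the target. Appendix~\ref{app:long} shows that, for every residual sequence, every seed and all $t$ and $T$,
\begin{equation}\label{eq:long}
-\gamma_1(1-\alpha)\le\kappa_t\le1+\gamma_1\alpha,
\qquad
\Big|\frac1T\sum_{t=1}^T\err_t-\alpha\Big|\le\frac{\tau(1+\gamma_1)}{\gamma_TT}.
\end{equation}
For a constant step size, the second bound improves to $\tau(\max\{\alpha,1-\alpha\}+\gamma)/(\gamma T)$. This is exactly the guarantee that \citet{elhalabi2026} prove for $\tau$-DACI.

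\subsection{Optimal Marginal Coverage}

\paragraph{Problem setup:}
Let $(A_t)_{t\in\mathbb Z}$ be a stationary Markov chain on a standard Borel space, with kernel $P$ and marginal law $\pi$. Given the chain, the residuals $(S_t)_{t\in\mathbb Z}$ are independent, and $S_t$ is drawn from an emission law determined by $A_t$. Put
\[
M(u\mid a)=\Prob\big(Y_t\notin\hat{\mathcal C}_t(u)\mid A_t=a\big),\qquad m_u(a)=M(u\mid a)-\alpha,\qquad \cF_t=\sigma(S_s:s\le t).
\]
We make two standing assumptions.
\begin{enumerate}
\item \textbf{Continuity:} $M(\cdot\mid a)$ is continuous for every $a$.
\item \textbf{Ergodicity:} every bounded $f$ with $P^\tau f=f$ $\pi$-a.s.\ is $\pi$-a.s.\ constant. Irreducible aperiodic finite chains satisfy this.
\end{enumerate}
We call a model \emph{regular} if it also meets the two conditions behind \eqref{eq:source}: each $M(\cdot\mid a)$ is $\Lip$-Lipschitz and equals $\alpha$ at a unique level $\alpha_a^*$. Since $M(0\mid a)=0$ and $M(1\mid a)=1$, we have $\Lip\ge1$.

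The error of a procedure on a set of times $J$ is
\[
\cR_J=\frac1{|J|}\sum_{t\in J}\E\big[(M(\alpha_t\mid A_t)-\alpha)^2\big],\qquad \cR_T:=\cR_{\{1,\dots,T\}}.
\]
If $(\alpha_t,A_t)$ is stationary, as \eqref{eq:source} assumes, this is the left-hand side of \eqref{eq:source}. A procedure is \emph{calibrated} if $T^{-1}\sum_{t\le T}\E[\err_t]\to\alpha$. Our benchmark is
\begin{equation}\label{eq:Rstar}
\cR^*=\max_{\kappa\in[0,1]}\Big\{\inf_U\E\big[(M(U\mid A_0)-\kappa)^2\big]-(\kappa-\alpha)^2\Big\},
\end{equation}
where $U$ ranges over the $\cF_{-\tau}$-measurable random variables with values in $[0,1]$.

\begin{proposition}\label{prop:bench}
Every calibrated procedure, even one that knows the model, has $\liminf_T\cR_T\ge\cR^*$. Moreover, $\cR^*=\min\{y:(0,y)\in\cK\}$, where $\cK\subset\mathbb R^2$ is the closed convex hull of the points $\big(\E[m_U(A_0)],\,\E[m_U(A_0)^2]\big)$.
\end{proposition}

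Thus $\cR^*$ is the best error of a randomized forecaster who knows the model, sees the entire delayed past, and covers with probability $1-\alpha$. The proof is in Appendix~\ref{app:bench}.

\paragraph{Finite-sample bound:}
The bias of the extrapolation is measured by
\[
\rho(q)=\E\sup_{u\in[0,1]}\big|m_u(A_0)-(q(P)m_u)(A_0)\big|.
\]
A calibrated procedure can only be expected to compete with mixtures of experts that are nearly calibrated themselves. For a probability vector $\nu$ on the experts, put $y_t=\sum_i\nu_iz_t(u^i_t)$. We call $\nu$ \emph{$(v,b)$-balanced} on $J$ if there are functions $V_t$ of the whole residual sequence such that $|V_t|\le v$ and
\[
\E\,\big|\E[\,y_t-V_t+V_{t+\tau}\mid\cF_{t-\tau}]\big|\le b\qquad(t\in J).
\]
For instance, a $\tau$-DACI expert $u_t$ with step size $g\le1$ is $(1/g,0)$-balanced, with $V_t=(u_t-\alpha)/g$.

\begin{theorem}\label{thm:oracle}
Let $\cR_J(u^i)$ be the error of expert $i$. If $\nu$ is $(v,b)$-balanced on $J$, then Algorithm~\ref{alg} satisfies
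\begin{align*}
\cR_J\le{}&\sum_i\nu_i\cR_J(u^i)+2b+2\rho(q)+\gamma\big(\alpha(1-\alpha)+2v\big)\\
&+(\|q\|+2)\sqrt{\frac{2(\tau+n)\log N}{|J|}}+\frac{\tau}{|J|}\Big(\frac3\gamma+4v\Big).
\end{align*}
\end{theorem}

The proof is in Appendix~\ref{app:oracle}. The leading constant is one, and no drift term is divided by $\gamma$.

For a concrete case, suppose that the chain leaves any state with probability at most $\varepsilon<1/2$ per step. Then $q(\zeta)=1-(1-\zeta)^n$ has $\|q\|<2^n$ and $\rho(q)\le(2\varepsilon)^n$, because $I-P$ has norm at most $2\varepsilon$ on bounded functions. Take a single block of length $T>\tau$, with $n=\lceil\log T/(2\log(1/\varepsilon))\rceil$ and $\gamma=\sqrt{\tau/T}$. The excess error over any $(v,0)$-balanced mixture is then
\[
O\Big(T^{-\frac12+\frac{\log2}{2\log(1/\varepsilon)}}\sqrt{(\tau+\log T)\log N}+v\sqrt{\tau/T}\Big).
\]
Apart from running the experts, each step takes $O(Nn)$ operations.

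\paragraph{Main result:}
To compete with all procedures, we list the countably many \emph{window rules} $u_t=f(S_{t-\tau},\dots,S_{t-\tau-k+1})$. Here $k\ge1$, and $f$ takes finitely many rational values in $[0,1]$, each on a finite union of half-open boxes with rational or infinite endpoints. A rule outputs $\alpha$ until its window is full.

Block $j$ has length $j$ and uses the first $j+1$ window rules, a step size $\gamma^{(j)}$ and a polynomial $q_j$. We require
\begin{equation}\label{eq:adm}
j\gamma^{(j)}\to\infty,\qquad (\|q_j\|+2)^2(\tau+\deg q_j)\frac{\log(j+1)}{j}\to0 .
\end{equation}
By \eqref{eq:long}, the first condition gives long-run coverage on every sequence.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:adm} and put $\bar\rho=\limsup_j\rho(q_j)$.
\begin{enumerate}
\item[(i)] If $\gamma^{(j)}\to0$, then in every model $\tau$-EACI satisfies
\[
\cR^*\le\liminf_T\cR_T\le\limsup_T\cR_T\le\cR^*+2\bar\rho .
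\]
\item[(ii)] If $\gamma^{(j)}=\gamma$ is constant, then in every regular model
\[
\limsup_T\cR_T\le\Lip\Big(\Delta_\tau+2\sqrt{\alpha(1-\alpha)\Delta_\tau}\Big)+\gamma\alpha(1-\alpha)+2\bar\rho .
\]
\item[(iii)] There is one sequence $(q_j)$, satisfying \eqref{eq:adm} and not depending on the model, for which $\bar\rho=0$ in each of the following cases:
\begin{enumerate}
\item[(a)] the state space is finite and $P$ is nonsingular;
\item[(b)] $\inf_aP(a,\{a\})>1/2$;
\item[(c)] the chain is reversible, $P$ is injective on $L^2(\pi)$, and $M(\cdot\mid a)$ is Lipschitz uniformly in $a$.
\end{enumerate}
\end{enumerate}
In particular, with this sequence and $\gamma^{(j)}\to0$, in each of the cases (a), (b) and (c),
\[
\boxed{\ \lim_{T\to\infty}\frac1T\sum_{t=1}^T\E\big[(M(\alpha_t\mid A_t)-\alpha)^2\big]=\cR^*.\ }
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. Case (a) needs no bound on the number of states and no separation of the emission laws. It includes the Markov-switching families of \citet{elhalabi2026} and every irreducible finite continuous-time chain sampled at regular intervals. Case (c) includes a hidden Gaussian AR(1) state with nonzero coefficient. The step size may decrease arbitrarily slowly, so the bound $2\tau/\gamma_T$ on the cumulative coverage error may grow as slowly as we like.

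Part (ii) compares the two methods at the same step size, and hence at the same long-run guarantee. When $\bar\rho=0$, its right-hand side never exceeds that of \eqref{eq:source}. Indeed, $2\sqrt{\alpha(1-\alpha)\Delta_\tau}\le\Delta_\tau/\gamma+\gamma\alpha(1-\alpha)$, while $\alpha(1-\alpha)\le1/4$ and $\Lip\ge1$. Unlike \eqref{eq:source}, it stays bounded as $\gamma\to0$.

Outside the three cases, part (i) still applies. The choice $q_j(\zeta)=\zeta$ gives $\bar\rho\le\E\sup_u|M(u\mid A_1)-M(u\mid A_0)|$. The excess over $\cR^*$ is then controlled by the change of $M$ in a single step, whatever the delay.

\subsection{Limits on Further Improvement}

A bound that depends on the model only through $\Lip$ and $\Delta_\tau$ cannot improve on the square-root rate in \eqref{eq:source}. This is why Theorem~\ref{thm:main} is stated in terms of $\cR^*$.

\begin{proposition}\label{prop:worst}
In every regular model, $\tau$-DACI with step size $\gamma>0$ has
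\[
\limsup_T\cR_T\le\frac{\Lip(1+\gamma)}{2\gamma}\Delta_\tau+\frac{\Lip}{2}\gamma\alpha(1-\alpha).
\]
Conversely, for every $\tau$ and every $\Delta\in(0,1/8]$, there is a regular finite-state model with $\Lip=4$, $\Delta_\tau=\Delta$ and $\cR^*\ge\ua^2\sqrt\Delta/128$.
\end{proposition}

The next result shows that the rank condition in Theorem~\ref{thm:main} cannot be removed.

\begin{proposition}\label{prop:singular}
Suppose that $Pf=0$ for a bounded $f$ that is not $\pi$-a.s.\ zero. Then there are two regular models with kernel $P$ such that every procedure has $\limsup_T\cR_T>\cR^*$ in at least one of them.
\end{proposition}

Hence, for an irreducible aperiodic finite chain, one procedure can attain $\cR^*$ for all emission laws with continuous $M$ \emph{if and only if} $P$ is nonsingular. The proofs are in Appendices~\ref{app:daci} and~\ref{app:lower}.

\section{The Effect of Delay Under Markov Switching}

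Let $G$ be the generator of an irreducible continuous-time chain on a finite set, and let $P=e^{G/L}$ with $L\ge1$. For two states and $G$ with eigenvalues $0$ and $-1$, the number $L$ is the regime memory length of \citet{elhalabi2026}. Put $r=\tau/L$. Fix regular emission laws for which the functions $M(\cdot\mid a)$ are pairwise distinct, and define
\[
\Lambda(r)=\max_{\kappa\in[0,1]}\Big\{\sum_a\pi_a\min_{u\in[0,1]}\sum_be^{rG}(a,b)\big(M(u\mid b)-\kappa\big)^2-(\kappa-\alpha)^2\Big\}.
\]
Below, $c$ and $C$ are positive constants that depend only on $G$, $\alpha$ and $M$.

\begin{theorem}\label{thm:memory}
For all $\tau\ge1$ and $L\ge1$,
\[
\Lambda(r)\le\cR^*\le\Lambda(r)+C\,\frac{\log(eL)}{L}.
\]
Suppose also that the levels $\alpha^*_a$ are not all equal, and that $|m_u(a)|\ge c_0|u-\alpha_a^*|$ for some $c_0>0$, all $a$ and all $u\in[0,1]$. Then for $r\le1$ we have $cr\le\Lambda(r)\le Cr$, while $\tau$-DACI with any step size $\gamma\in(0,1]$ has
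\[
\liminf_T\cR_T\ge c\sqrt r .
\]
\end{theorem}

The proof is in Appendix~\ref{app:memory}. A matrix exponential is nonsingular, so $\tau$-EACI attains $\cR^*$ here. The first display says that its error curves for different memory lengths collapse onto one function of $r$, uniformly in the delay.

For $r\le1$ we have $1/L\le r$, so the limiting error of $\tau$-EACI is $O(r\log(e/r))$. It has exact order $r$ once $\tau\ge\log(eL)$. The best-tuned $\tau$-DACI has exact order $\sqrt r$, where the upper bound follows from Proposition~\ref{prop:worst} and $\Delta_\tau\le Cr$. The actual errors of the two methods thus differ by an unbounded factor as $r\to0$.

\section{Conclusion}

The coverage error forced by delayed feedback in a hidden Markov model is $\cR^*$. For broad classes of chains it can be attained without knowing the model and without giving up long-run coverage on arbitrary data. For finite chains this is possible exactly when the transition matrix is nonsingular. Under Markov switching the optimum is governed by the delay-to-memory ratio, and it is much smaller than the error of delayed ACI when that ratio is small.

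Our guarantees concern the time average of the squared error and a fixed quantile function. Theorem~\ref{thm:oracle} is quantitative for any given set of experts, but we give no rate for the convergence to $\cR^*$, and the list of all window rules is not meant for practical use. Rates under smoothness assumptions on the emissions, and an analogous law for the interval score, remain open.

\appendix
\section{Proofs of the Coverage Guarantees}

Let $\cH_t$ be generated by the seed, $(A_s)_{s\le t}$ and $(S_s)_{s<t}$. Given $\cH_t$, the residual $S_t$ is independent of all later states and residuals. Hence, for every $\cH_t$-measurable level $u$ and every $k\ge1$,
\begin{equation}\label{eq:moments}
\E[z_t(u)\mid\cH_t]=m_u(A_t),\qquad \E[z_t(u)z_{t+k}(u)\mid\cH_t]=m_u(A_t)\,(P^km_u)(A_t).
\end{equation}
Since $z_t(u)\in\{-\alpha,1-\alpha\}$, we also have
\begin{equation}\label{eq:zsq}
z_t(u)^2=\alpha(1-\alpha)+(1-2\alpha)z_t(u).
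\end{equation}

\subsection{Boundedness and Long-term Coverage}\label{app:long}

If $\kappa_t\le0$, the set is $\mathbb R$ and the target rises by $\gamma_t\alpha$. If $\kappa_t\ge1$, the set is empty and the target falls by $\gamma_t(1-\alpha)$. From $(0,1)$ it makes one of these two moves. Induction gives the range in \eqref{eq:long}, which has length $1+\gamma_1$.

Fix a residue class modulo $\tau$, with times $t_1<\dots<t_K\le T$, and put $t_{K+1}=t_K+\tau$. Let $c_0=0$ and $c_i=1/\gamma_{t_i}$. Summation by parts gives
\[
\sum_{i=1}^K(\err_{t_i}-\alpha)=\sum_{i=1}^Kc_i(\kappa_{t_i}-\kappa_{t_{i+1}})=\sum_{i=1}^K(c_i-c_{i-1})(\kappa_{t_i}-\kappa_{t_{K+1}}).
\]
The $c_i$ are nondecreasing, so the absolute value is at most $(1+\gamma_1)/\gamma_T$. For constant $\gamma$ only the term $i=1$ remains, and its absolute value is at most $(\max\{\alpha,1-\alpha\}+\gamma)/\gamma$. Summing over the $\tau$ classes proves both claims. The same proof applies to the levels of $\tau$-DACI with any positive step size. \qed

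\subsection{The Benchmark (Proposition~\ref{prop:bench})}\label{app:bench}

For real $\lambda$, define
\[
\Gamma(\lambda)=\inf_U\E\big[m_U(A_0)^2-2\lambda m_U(A_0)\big]=\min_{(x,y)\in\cK}(y-2\lambda x).
\]
Substituting $\lambda=\kappa-\alpha$ in \eqref{eq:Rstar} gives $\cR^*=\max_{-\alpha\le\lambda\le1-\alpha}\Gamma(\lambda)$.

Clipping a level to $[0,1]$ does not change its set. Conditioning on the seed and using stationarity, every procedure therefore satisfies
\[
\E\big[m_{\alpha_t}(A_t)^2\big]\ge\Gamma(\lambda)+2\lambda\big(\E[\err_t]-\alpha\big).
\]
Averaging over $t$, at the maximizing $\lambda$, proves the first claim.

For $\lambda\le-\alpha$ the infimum is attained at $U=0$, so $\Gamma(\lambda)=\alpha^2+2\alpha\lambda$ is increasing there. For $\lambda\ge1-\alpha$ it is attained at $U=1$, and $\Gamma$ is decreasing there. Thus $\cR^*=\sup_{\lambda\in\mathbb R}\Gamma(\lambda)$. Since $\cK$ is compact and convex, the minimax theorem gives
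\[
\cR^*=\min_{(x,y)\in\cK}\ \sup_{\lambda\in\mathbb R}\,(y-2\lambda x)=\min\{y:(0,y)\in\cK\}.
\]
This proves the second claim. \qed

\subsection{The Finite-sample Bound (Theorem~\ref{thm:oracle})}\label{app:oracle}

Put $\lambda_t=\kappa_t-\alpha$. By \eqref{eq:long} and $\gamma_1\le1$, we have $|\lambda_t|\le1$. Let $\chi_t=\one\{0<\kappa_t<1\}$ and
\[
\phi_t(u)=m_u(A_t)^2-2\lambda_tm_u(A_t)=(M(u\mid A_t)-\kappa_t)^2-\lambda_t^2.
\]

\paragraph{Step 1: Regret for the observed losses:}
On any sequence of $T'$ loss vectors with entries in an interval of length $H$, exponential weights with rate $\eta$ has regret at most $\log N/\eta+\eta H^2T'/8$ \citep[Theorem~2.2]{cesa2006}. Here $H=2(\|q\|+2)$. Summing over the $d$ residue classes gives, on every path,
\begin{equation}\label{eq:regret}
\sum_{t\in J}\sum_i\big(p_t(i)-\nu_i\big)\ell_t(i)\le\mathrm{Reg}:=(\|q\|+2)\sqrt{2d|J|\log N}.
\end{equation}

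\paragraph{Step 2: From observed to hidden losses:}
The variables $p_t$, $\kappa_t$ and $u^i_t$ are $\cH_t$-measurable. By \eqref{eq:moments} and $|m_u|\le1$,
\[
\big|\E[\ell_t(i)\mid\cH_t]-\chi_t\phi_t(u^i_t)\big|\le\sup_u\big|m_u(A_t)-(q(P)m_u)(A_t)\big|.
\]
The draw of $I_t$ uses fresh randomness, so $\E[\chi_t\phi_t(\alpha_t)]=\E[\chi_t\sum_ip_t(i)\phi_t(u^i_t)]$.

When $\chi_t=0$, the value $M(\alpha_t\mid A_t)$ is the point of $[0,1]$ nearest to $\kappa_t$. In that case $\phi_t(\alpha_t)\le\phi_t(u)$ for every $u$. Taking expectations in \eqref{eq:regret} therefore gives
\[
\sum_{t\in J}\E\Big[\phi_t(\alpha_t)-\sum_i\nu_i\phi_t(u_t^i)\Big]\le\mathrm{Reg}+2|J|\rho(q).
\]
Write $z_t=z_t(\alpha_t)$. Expanding $\phi_t$ and using \eqref{eq:moments} again,
\begin{equation}\label{eq:lagr}
|J|\Big(\cR_J-\sum_i\nu_i\cR_J(u^i)\Big)\le\mathrm{Reg}+2|J|\rho(q)+2\sum_{t\in J}\E[\lambda_tz_t]-2\sum_{t\in J}\E[\lambda_ty_t].
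\end{equation}

\paragraph{Step 3: The two multiplier terms:}
For $t\in J$ we have $\lambda_{t+\tau}=\lambda_t-\gamma z_t$. Telescoping gives $|\sum_{t\in J}z_t|\le2\tau/\gamma$. Together with \eqref{eq:zsq} and $\gamma\le1$, this yields
\[
2\sum_{t\in J}\lambda_tz_t=\sum_{t\in J}\frac{\lambda_t^2-\lambda_{t+\tau}^2}{\gamma}+\gamma\sum_{t\in J}z_t^2\le\frac{3\tau}{\gamma}+\gamma\alpha(1-\alpha)|J|.
\]
Similarly,
\[
\Big|\sum_{t\in J}\lambda_t(V_t-V_{t+\tau})\Big|=\Big|\sum_{t\in J}(\lambda_tV_t-\lambda_{t+\tau}V_{t+\tau})-\gamma\sum_{t\in J}z_tV_{t+\tau}\Big|\le2\tau v+\gamma v|J|.
\]
Finally, $\lambda_t$ is determined by $\cF_{t-\tau}$ and the independent seed, so $|\E[\lambda_t(y_t-V_t+V_{t+\tau})]|\le b$. Substituting these three bounds in \eqref{eq:lagr} and dividing by $|J|$ proves the theorem. \qed

\subsection{Two Bounds in Terms of the Drift}\label{app:daci}

In this subsection the model is regular and $a_t=\alpha^*_{A_t}$.

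\paragraph{Step 1: The upper bound of Proposition~\ref{prop:worst}:}
We center the telescoping argument of \citet{gibbs2021} and \citet{elhalabi2026}. Let $u_t$ be the levels of $\tau$-DACI with step size $g>0$, and let $z_t=z_t(u_t)$. By Appendix~\ref{app:long}, the levels lie in an interval of length $1+g$. Let $\mu$ be its midpoint and $x_t=u_t-\mu$, so that $|x_t|\le(1+g)/2$ and $gz_t=x_t-x_{t+\tau}$. Then
\[
z_t(u_t-a_t)=\frac{x_t^2-x_{t+\tau}^2}{2g}+\frac{x_{t+\tau}(a_{t+\tau}-\mu)-x_t(a_t-\mu)}{g}+\frac{x_{t+\tau}(a_t-a_{t+\tau})}{g}+\frac g2z_t^2.
\]
The first two terms telescope. The average of $z_t^2$ tends to $\alpha(1-\alpha)$, by \eqref{eq:zsq} and long-run coverage. Hence \eqref{eq:moments} gives
\begin{equation}\label{eq:lin}
\limsup_T\frac1T\sum_{t=1}^T\E\big[m_{u_t}(A_t)(u_t-a_t)\big]\le\frac{1+g}{2g}\Delta_\tau+\frac g2\alpha(1-\alpha).
\end{equation}
Monotonicity and the Lipschitz condition give $m_u(a)^2\le\Lip\, m_u(a)(u-\alpha_a^*)$. The upper bound follows.

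\paragraph{Step 2: The predictive level:}
Using a regular conditional law of $A_0$, the map $u\mapsto\E[m_u(A_0)\mid\cF_{-\tau}]$ is continuous and nondecreasing, and it runs from $-\alpha$ to $1-\alpha$. Let $U^\circ$ be its smallest zero. We claim that
\begin{equation}\label{eq:pred}
\E\big[m_{U^\circ}(A_0)^2\big]\le\Lip\Big(\Delta_\tau+2\sqrt{\alpha(1-\alpha)\Delta_\tau}\Big).
\end{equation}
Let $\Psi(u\mid a)=\int_{\alpha_a^*}^um_s(a)\,ds$. The integrand is nondecreasing and $\Lip$-Lipschitz, and it vanishes at $\alpha_a^*$. Therefore
\[
\frac{m_u(a)^2}{2\Lip}\le\Psi(u\mid a)\le m_u(a)(u-\alpha_a^*).
\]
The level $U^\circ$ minimizes the convex function $u\mapsto\E[\Psi(u\mid A_0)\mid\cF_{-\tau}]$. By stationarity, $\E[\Psi(U^\circ\mid A_0)]\le\E[\Psi(u_t\mid A_t)]$ for every $t$. So the left side of \eqref{eq:pred} is at most $2\Lip$ times the right side of \eqref{eq:lin}. Taking the infimum over $g>0$ proves the claim. \qed

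\subsection{Optimal Marginal Coverage (Theorem~\ref{thm:main})}\label{app:main}

Write $J_j$ for block $j$. The block containing $T$ has length $O(\sqrt T)$, so $\limsup_T\cR_T\le\limsup_j\cR_{J_j}$.

\paragraph{Step 1: Approximation and ergodicity:}
Consider the window rules at $t=0$, evaluated on the two-sided residual sequence. The events that define them form an algebra generating $\cF_{-\tau}$. Every $U$ in \eqref{eq:Rstar} is thus a limit in probability of window rules $U'$. By continuity and bounded convergence, $\E|m_{U'}(A_0)-m_U(A_0)|$ can be made arbitrarily small.

The segments $(A_s,S_s)_{i\tau<s\le(i+1)\tau}$, $i\in\mathbb Z$, form a stationary Markov chain whose transitions depend only on the last hidden state of a segment. A bounded harmonic function of this chain is therefore a function $f$ of that state, with $P^\tau f=f$ almost surely. It is constant by assumption, so the chain of segments is ergodic.

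\paragraph{Step 2: Part (i):}
The lower bound follows from \eqref{eq:long} and Proposition~\ref{prop:bench}. For the upper bound, fix $\delta>0$. By Proposition~\ref{prop:bench} and Step 1, there is a finite mixture $\nu$ of window rules $U_i$ with
\[
\Big|\sum_i\nu_i\E[m_{U_i}(A_0)]\Big|<\delta,\qquad\sum_i\nu_i\E[m_{U_i}(A_0)^2]<\cR^*+\delta.
\]
Once the windows are full, $y_t$ is stationary and $|\E[y_t]|<\delta$. By the $L^1$ ergodic theorem, there is a $k$ such that $\bar y_t=k^{-1}\sum_{l=0}^{k-1}y_{t+l\tau}$ has $\E|\bar y_t|<\delta$. Set
\[
V_t=\sum_{l=0}^{k-1}\Big(1-\frac{l+1}{k}\Big)y_{t+l\tau}.
\]
Then $|V_t|\le k$ and $y_t-V_t+V_{t+\tau}=\bar y_t$. On all late blocks, $\nu$ is thus supported on the available experts and is $(k,\delta)$-balanced. Theorem~\ref{thm:oracle}, \eqref{eq:adm} and $\gamma^{(j)}\to0$ give $\limsup_j\cR_{J_j}\le\cR^*+3\delta+2\bar\rho$. Now let $\delta\to0$.

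\paragraph{Step 3: Part (ii):}
Choose a window rule $U'$ with $\E|m_{U'}(A_0)-m_{U^\circ}(A_0)|\le\delta$. Since $\E[m_{U^\circ}(A_0)\mid\cF_{-\tau}]=0$, this rule is $(0,\delta)$-balanced on all late blocks. Its error there is at most $\E[m_{U^\circ}(A_0)^2]+2\delta$. Apply Theorem~\ref{thm:oracle} with $v=0$, use \eqref{eq:pred}, and let $\delta\to0$.

\paragraph{Step 4: The polynomials:}
We construct real polynomials $h_j$ with $h_j(0)=1$ and the following properties.
\begin{enumerate}
\item[(P1)] At every complex $\zeta$ with $0<|\zeta|\le1$, the value of $h_j$ and of each of its derivatives tends to zero.
\item[(P2)] $|h_j|\le2$ on $[-1,1]$.
\item[(P3)] $h_j\to0$ uniformly on $\{\operatorname{Re}\zeta\ge c,\ |\zeta|\le2\}$ for every $c>0$.
\end{enumerate}
We use Runge's theorem: a function holomorphic near a compact set with connected complement is a uniform limit of polynomials on that set. Identify $\mathbb C$ with $\mathbb R^2$. For $j\ge2$, let
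\[
\Omega_j^0=\big([-2,2]\times[-\tfrac1j,\tfrac1j]\big)\cup\big([\tfrac2j,2]\times[-2,2]\big),\qquad\Omega_j^+=[-2,\tfrac1j]\times[\tfrac2j,2],
\]
and let $\Omega_j^-$ be the reflection of $\Omega_j^+$ in the real axis. These three polygons are disjoint, and their union has connected complement.

Define $\varphi_j(\zeta)=1/(1+j\zeta^2)$ near $\Omega_j^0$, which avoids the poles $\pm i/\sqrt j$, and define $\varphi_j=0$ near $\Omega_j^\pm$. Take a polynomial $h$ within $e^{-j}/2$ of $\varphi_j$ on the union. Replacing $h(\zeta)$ by $\frac12\big(h(\zeta)+\overline{h(\bar\zeta)}\big)$ makes its coefficients real and keeps this bound. Adding a constant then gives $h_j$ with $h_j(0)=1$ and $|h_j-\varphi_j|\le e^{-j}$ on the union.

Properties (P2) and (P3) follow from the form of $\varphi_j$ on $\Omega_j^0$. For (P1), fix $\zeta$ with $0<|\zeta|\le1$. For large $j$, the closed disc of radius $1/j$ about $\zeta$ lies in one of the three polygons. By Cauchy's estimate, the $k$th derivative of $h_j-\varphi_j$ at $\zeta$ has modulus at most $k!\,j^ke^{-j}$. The functions $1/(1+j\zeta^2)$ tend to zero locally uniformly away from the origin, and hence so do their derivatives. This proves (P1).

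Use the polynomials $q=1-h_j$ in order, repeating each for so many blocks that \eqref{eq:adm} holds. It remains to show that $\E\sup_u|(h_j(P)m_u)(A_0)|\to0$.

\paragraph{Step 5: Part (iii):}
In case (a), every eigenvalue of $P$ satisfies $0<|\zeta|\le1$. By (P1) and the Jordan normal form, $h_j(P)\to0$ as a matrix. This suffices, since $|m_u|\le1$.

In case (b), write $P=(1-\varepsilon)I+\varepsilon P'$, where $0<\varepsilon<1/2$ and $P'$ is a Markov kernel. Let $\delta_j$ be the maximum of $|h_j|$ on the circle of radius $1/2$ about $1-\varepsilon$. By (P3), $\delta_j\to0$. The $k$th Taylor coefficient of $h_j$ at $1-\varepsilon$ has modulus at most $2^k\delta_j$. The norm of $h_j(P)$ on bounded functions is therefore at most $\delta_j\sum_k(2\varepsilon)^k$, which tends to zero.

In case (c), $P$ is a self-adjoint contraction on $L^2(\pi)$ whose spectral measure gives no mass to $\{0\}$. By (P1), (P2) and dominated convergence, $h_j(P)f\to0$ in $L^2(\pi)$ for every $f\in L^2(\pi)$. Also $\|h_j(P)\|\le2$. The Lipschitz condition lets us write $M(u\mid a)=\int_0^uf_s(a)\,ds$, with $f_s(a)$ bounded and jointly measurable. Hence
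\[
\E\sup_u\big|(h_j(P)m_u)(A_0)\big|\le\alpha|h_j(1)|+\int_0^1\|h_j(P)f_s\|_{L^2(\pi)}\,ds,
\]
and the right side tends to zero by dominated convergence. \qed

\section{Proofs of the Lower Bounds}\label{app:lower}

Any continuous distribution function on $[0,1]$ can serve as $M(\cdot\mid a)$. Draw $\beta_t$ from it, and let $S_t$ be $\hat Q(\beta_t/2)$ or $\hat Q(1-\beta_t/2)$ according to an independent fair coin. Almost surely, $Y_t\notin\hat{\mathcal C}_t(u)$ exactly when $\beta_t<u$. We use this construction in both proofs.

\subsection{The Worst-case Rate (Proposition~\ref{prop:worst})}

The proof uses the usual two-point testing method.

\paragraph{Step 1: The model:}
Put $p=8\Delta$ and $\delta=\sqrt{p/2}=2\sqrt\Delta$. With probability $p$, let $X_t$ be a fresh fair sign, and otherwise let $X_t=X_{t-\tau}$. Independently, let $\sigma_t$ be i.i.d., equal to $\ua$ with probability $\delta$ and to $\ua\delta$ otherwise. The chain $A_t=(X_t,\dots,X_{t-\tau+1},\sigma_t)$ is finite, irreducible and aperiodic. Set
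\[
M(u\mid A_t)=\alpha+\sigma_t\big(u-\tfrac12-\tfrac18X_t\big)\qquad(\tfrac14\le u\le\tfrac34),
\]
and interpolate linearly to $M(0\mid A_t)=0$ and $M(1\mid A_t)=1$. This model is regular with $\Lip=4$ and $\alpha^*_{A_t}=\frac12+\frac18X_t$. Thus $\Delta_\tau=p/8=\Delta$.

\paragraph{Step 2: The sign is hard to predict:}
Let $\bar\sigma=\E[\sigma_t]\le\min\{\ua,2\ua\delta\}$. Given $X_t=x$, the variable $\beta_t$ is uniform within each of $[0,\frac14]$, $[\frac14,\frac34]$ and $[\frac34,1]$, with masses
\[
\alpha-\bar\sigma(\tfrac14+\tfrac x8),\qquad\bar\sigma/2,\qquad1-\alpha-\bar\sigma(\tfrac14-\tfrac x8).
\]
The outer masses are at least $5\ua/8$ and change by at most $\ua\delta/2$ when $x$ changes sign. The $\chi^2$ divergence between the two laws, and hence the Kullback--Leibler divergence, is at most $\delta^2$.

Let $-n_0\tau$ be the time of the last fresh draw among $0,-\tau,-2\tau,\dots$, so that $\E[n_0]\le1/p$. Given $n_0$, the sign $X_0$ is fair, and $S_{-\tau},\dots,S_{-n_0\tau}$ are i.i.d.\ given $X_0$. The other residuals up to time $-\tau$ are independent of these variables. By Pinsker's and Jensen's inequalities, any $\cF_{-\tau}$-measurable guess of $X_0$ is wrong with probability at least $\frac12\big(1-\sqrt{\delta^2/(2p)}\big)=\frac14$.

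\paragraph{Step 3: The cost of a wrong sign:}
For any $U$, Step 2 gives $\Prob\big((U-\frac12)X_0\le0\big)\ge\frac14$. This event is independent of $\sigma_0$. If it occurs and $\sigma_0=\ua$, monotonicity gives $|m_U(A_0)|\ge\ua/8$. Taking $\kappa=\alpha$ in \eqref{eq:Rstar} yields $\cR^*\ge\delta\ua^2/256=\ua^2\sqrt\Delta/128$. \qed

\subsection{Singular Transitions (Proposition~\ref{prop:singular})}

Scale $f$ so that $|f|\le1$. Note that $\E[f(A_0)]=0$, and put $s=\E[f(A_0)^2]/4>0$. Let $\Phi(u)=\frac12(\ua-|u-\alpha|)_+$. On $[0,1]$, consider
\[
M^0(u\mid a)=u,\qquad M^1(u\mid a)=u+f(a)\Phi(u).
\]
Both have densities in $[\frac12,\frac32]$, so both models are regular.

In model 1, the joint density of $(\beta_1,\dots,\beta_T)$ at $(b_1,\dots,b_T)$ is $\E\prod_{t\le T}(1+f(A_t)\Phi'(b_t))$. Since $Pf=0$, conditioning on the earlier states removes the last factor. By induction the density equals one. The residuals, and hence the levels chosen by any procedure, have the same law in the two models.

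In model 0 we have $\cR^*=0$. If a procedure attains this value, its clipped levels tend to $\alpha$ in time-averaged mean square. By the Lipschitz condition, its error in model 1 then tends to $\E[f(A_0)^2]\Phi(\alpha)^2=s\ua^2$.

In model 1, however, the constant levels $\alpha\pm x$ with $0\le x\le\ua$ give the points $(\pm x,\ x^2+s(\ua-x)^2)$ of $\cK$. Take $x=s\ua/(1+s)$ and average the two points. Proposition~\ref{prop:bench} gives $\cR^*\le s\ua^2/(1+s)<s\ua^2$. \qed

\section{Proof of the Delay-to-Memory Law (Theorem~\ref{thm:memory})}\label{app:memory}

\paragraph{Step 1: Comparison with a forecaster who sees the state:}
We have $P^\tau=e^{rG}$. Given $A_{-\tau}$, the state $A_0$ is independent of $\cF_{-\tau}$. For each $\kappa$, the infimum in \eqref{eq:Rstar} is therefore at least the sum over $a$ in the definition of $\Lambda(r)$. This gives $\cR^*\ge\Lambda(r)$.

For the other direction, fix finitely many levels that distinguish the functions $M(\cdot\mid a)$. Compute the miscoverage frequencies at these levels over the $k$ residuals ending at time $-\tau$. Let $\hat A$ be the state whose values of $M$ are nearest to these frequencies in maximum norm. The state changes within the window with probability at most $Ck/L$. If it does not change, Hoeffding's inequality bounds the probability that $\hat A\ne A_{-\tau}$ by $Ce^{-ck}$.

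A suitable $k$ of order $\log(eL)$ thus gives $\Prob(\hat A\ne A_{-\tau})\le C\log(eL)/L$. For each $\kappa$, let $U$ be the minimizing level of state $\hat A$ in the definition of $\Lambda(r)$. Since $(M-\kappa)^2\le1$, the upper bound follows.

\paragraph{Step 2: The order of $\Lambda$:}
Choosing $u$ with $M(u\mid a)=\kappa$ gives $\Lambda(r)\le\Prob(A_0\ne A_{-\tau})\le Cr$.

By irreducibility, there are states $a,b$ with $G(a,b)>0$ and $\alpha_a^*\ne\alpha_b^*$. The function $s\mapsto e^{sG}(a,b)$ is positive for $s>0$, has positive derivative at zero, and tends to $\pi_b$. Hence
\begin{equation}\label{eq:jump}
e^{sG}(a,b)\ge c\min\{1,s\}\qquad(s>0).
\end{equation}
Also $e^{rG}(a,a)\ge c$ for $r\le1$, and $\min_u\{m_u(a)^2+m_u(b)^2\}>0$. Taking $\kappa=\alpha$ gives $\Lambda(r)\ge cr$.

\paragraph{Step 3: The error of $\tau$-DACI:}
Let $u_t$ be its levels, and put
\[
a_t=\alpha^*_{A_t},\qquad D_t=u_t-a_t,\qquad \mu_t=m_{u_t}(A_t),\qquad\xi_t=z_t(u_t)-\mu_t.
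\]
Since $u_t\in[-1,2]$, the slope assumption gives $|D_t|\le C|\mu_t|$. Let $k=\lceil1/\gamma\rceil$, so that $1\le k\gamma\le2$. Summing $k$ updates,
\begin{equation}\label{eq:window}
D_{t+k\tau}-D_t+\gamma\sum_{l=0}^{k-1}\mu_{t+l\tau}=-\gamma\sum_{l=0}^{k-1}\xi_{t+l\tau}-(a_{t+k\tau}-a_t).
\end{equation}

Given the whole hidden chain, the $\xi_t$ are martingale differences with conditional variance $\alpha(1-\alpha)+(1-2\alpha)\mu_t-\mu_t^2$. The terms on the right of \eqref{eq:window} are therefore orthogonal in $L^2$. By \eqref{eq:jump}, $\E[(a_{t+k\tau}-a_t)^2]\ge c\min\{1,kr\}$. By long-run coverage, the time average of $\E[\mu_t]$ tends to zero.

Square \eqref{eq:window}, take expectations and average over $t\le T$. As $T\to\infty$,
\[
C\,\cR_T\ge\gamma^2k\big(\alpha(1-\alpha)-\cR_T\big)+c\min\{1,kr\}-o(1).
\]
Since $\gamma\le\gamma^2k\le2$, we obtain
\[
\liminf_T\cR_T\ge c\big(\gamma+\min\{1,r/\gamma\}\big)\ge c\sqrt r.
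\]
The last inequality holds because either $\gamma\ge\sqrt r$ or $\min\{1,r/\gamma\}\ge\sqrt r$. \qed

\begin{thebibliography}{99}

\bibitem[Alexandrovich et~al.(2016)]{alexandrovich2016}
G.~Alexandrovich, H.~Holzmann and A.~Leister. Nonparametric identification and maximum likelihood estimation for hidden Markov models. \emph{Biometrika}, 103, 2016.

\bibitem[Algoet(1994)]{algoet1994}
P.~Algoet. The strong law of large numbers for sequential decisions under uncertainty. \emph{IEEE Transactions on Information Theory}, 40, 1994.

\bibitem[Angelopoulos et~al.(2024)]{angelopoulos2024}
A.~N. Angelopoulos, R.~F. Barber and S.~Bates. Online conformal prediction with decaying step sizes. \emph{ICML}, 2024.

\bibitem[Cesa-Bianchi and Lugosi(2006)]{cesa2006}
N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem[El~Halabi and Brandt(2026)]{elhalabi2026}
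L.~El~Halabi and A.~Brandt. Adaptive conformal inference under delayed feedback: Coverage guarantees and a delay-to-memory diagnostic. arXiv:2609.07251, 2026.

\bibitem[Gassiat et~al.(2016)]{gassiat2016}
E.~Gassiat, A.~Cleynen and S.~Robin. Inference in finite state space non parametric hidden Markov models and applications. \emph{Statistics and Computing}, 26, 2016.

\bibitem[Gibbs and Cand\`es(2021)]{gibbs2021}
I.~Gibbs and E.~J. Cand\`es. Adaptive conformal inference under distribution shift. \emph{NeurIPS}, 2021.

\bibitem[Gibbs and Cand\`es(2024)]{gibbs2024}
I.~Gibbs and E.~J. Cand\`es. Conformal inference for online prediction with arbitrary distribution shifts. \emph{Journal of Machine Learning Research}, 25, 2024.

\bibitem[Gui et~al.(2026)]{gui2026}
Y.~Gui, R.~F. Barber and C.~Ma. The cost of enforcing long-run coverage: A phase transition in online conformal prediction. arXiv:2611.21542, 2026.

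\bibitem[Gy\"orfi et~al.(1999)]{gyorfi1999}
L.~Gy\"orfi, G.~Lugosi and G.~Morvai. A simple randomized algorithm for sequential prediction of ergodic time series. \emph{IEEE Transactions on Information Theory}, 45, 1999.

\bibitem[Hallberg Szabadv\'ary(2024)]{szabadvary2024}
J.~Hallberg Szabadv\'ary. Adaptive conformal inference for multi-step ahead time-series forecasting online. \emph{COPA}, 2024.

\bibitem[Liang et~al.(2026a)]{liang2026a}
J.~Liang, Z.~Ren and Y.~Chen. Optimal training-conditional regret for online conformal prediction. arXiv:2602.16537, 2026.

\bibitem[Liang et~al.(2026b)]{liang2026b}
J.~Liang, Z.~Ren and Y.~Chen. Tradeoff between long-term and training-conditional coverage in online conformal prediction. arXiv:2612.42565, 2026.

\bibitem[Uziel and El-Yaniv(2017)]{uziel2017}
G.~Uziel and R.~El-Yaniv. Multi-objective non-parametric sequential prediction. \emph{NeurIPS}, 2017.

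\bibitem[Wang and Hyndman(2024)]{wang2024}
X.~Wang and R.~J. Hyndman. Online conformal inference for multi-step time series forecasting. arXiv preprint, 2024.

\bibitem[Wang and Simeone(2026)]{wangsimeone2026}
B.~Wang and O.~Simeone. Capacity-constrained delayed feedback for online conformal risk control. arXiv:2611.17059, 2026.

\bibitem[Wang et~al.(2026)]{wangzhou2026}
T.~Wang, T.~Zhou and E.~Dobriban. Online conformal prediction methods for sequential loss minimization. arXiv:2611.38217, 2026.

\bibitem[Weinberger and Ordentlich(2002)]{weinberger2002}
M.~J. Weinberger and E.~Ordentlich. On delayed prediction of individual sequences. \emph{IEEE Transactions on Information Theory}, 48, 2002.

\bibitem[Zaffran et~al.(2022)]{zaffran2022}
M.~Zaffran, O.~F\'eron, Y.~Goude, J.~Josse and A.~Dieuleveut. Adaptive conformal predictions for time series. \emph{ICML}, 2022.

\bibitem[Zhu and Ying(2019)]{zhu2019}
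Y.~Zhu and L.~Ying. Borrowing from the future: An attempt to address double sampling. arXiv:1912.00304, 2019.

\bibitem[Zhu et~al.(2020)]{zhu2020}
Y.~Zhu, Z.~Izzo and L.~Ying. Borrowing from the future: Addressing double sampling in model-free control. arXiv:2006.06173, 2020.

\end{thebibliography}

\end{document}
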